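# Polylogarithmic size of near-complete symbolic models for stabilizable linear systems with convex semialgebraic input bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stabilizable linear system with bounded inputs has sound symbolic models that miss only the control laws coming within $\rho$ of the boundary of the input set. The known construction uses on the order of $\rho^{-n}$ states in dimension $n$. We show that, for a fixed precision, sampling time and compact region, $(\log 1/\rho)^{O(n^3)}$ states suffice whenever the input set is a compact convex semialgebraic neighbourhood of the origin. Soundness and completeness are certified separately, and a scalar example shows that this is unavoidable.

We then consider unstable systems without imaginary eigenvalues that satisfy the normality condition of time-optimal control, which is automatic for a single input. On large regions and at small precision, the smallest sound model that approximates every trimmed trajectory has $\Theta((\log 1/\rho)^\kappa)$ states. Here $\kappa$ is the sum, over the distinct positive real parts of eigenvalues, of the size of the largest Jordan block. Finally, a convex input set that is not semialgebraic can force a power of $1/\rho$.

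## 1 Introduction

Controller synthesis on a finite model of a control system relies on three properties of the model.

1. *Proximity:* related states of the model and the system have outputs within a precision $\epsilon$.
2. *Soundness:* the system can carry out whatever the model does.
3. *Completeness:* the model can carry out whatever the system does.

For unstable systems with bounded inputs, the last two properties conflict. Quantization errors grow unless they are corrected, and a saturated input leaves no room for correction. Adimoolam [1] therefore measured completeness by a parameter $\rho$, the *trimming*. The model has to reproduce only those behaviours whose inputs stay at distance $\rho$ from the boundary of the input set.

This raises the question of what completeness costs. The precision is dictated by the specification, whereas one would like the trimming to be negligible. We therefore fix $\epsilon$ and ask how the number of states must grow as $\rho\to0$.

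### Related Work

Incrementally stable systems have approximately bisimilar finite models [15]. Sound models exist under a stabilizability assumption [17], and also without stability assumptions [18]. The following works are closest to our question.

- In [1], stabilizing feedback absorbs the quantization error, and one relation certifies both soundness and near-completeness. The grid pitch is $O(\rho)$, so a region with nonempty interior takes at least on the order of $\rho^{-n}$ states.
- Liu [11] places a finite model between a nonlinear system and a slightly perturbed copy of it. Here too the grid is refined as the margin shrinks. The sequel [12] studies completeness for sampled-data control through robustness and controllability. Complete abstractions of monotone systems are studied in [16].
- Delimpaltadakis and Gleizer [6] prove lower bounds on the size of abstractions. They treat autonomous systems, where no input is available for correction.

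We know of no earlier bound for unstable systems that is polylogarithmic in the completeness margin.

### Our approach

Throughout, the system is linear and stabilizable, and its input set $U$ is a compact convex neighbourhood of $0$. The precision, sampling time and compact region are fixed. We ask that each trimmed trajectory in the region be approximated by a run of the model, starting from a state that is sound for its initial point (Definition 4).

- If $U$ is semialgebraic, $O((\log 1/\rho)^{29n^3})$ states suffice (Theorem 7). The model also simulates the trimmed system step by step, on the points that can remain in the region forever.
- If the system is unstable, normal and has no imaginary eigenvalue, $O((\log1/\rho)^\kappa)$ states suffice. This is optimal for large regions and small precision (Theorem 11). This sharper upper bound does not include the step-by-step property.
- A power of $1/\rho$ can be necessary if one relation must serve in both directions (Proposition 12), or if $U$ is merely convex (Proposition 13).

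The construction has two parts. First, convexity lets a controller give up a small fraction of the precision in exchange for a reserve of input. Once the reserve is set up, a grid independent of $\rho$ suffices forever. Second, setting it up takes $O(\log1/\rho)$ steps, and we show that any horizon $T$ can be modelled with polynomially many states in $T$ (Theorem 5). Initial points share a state when their possible futures look alike after a linear rescaling, even if they are far apart on the scale $\rho$.

We count states only and make no claim about running time. The refined controllers use exact state measurements and unquantized inputs.

## 2 Notation

We write $|\cdot|$ for a Euclidean norm, $\mathbb B$ for its closed unit ball, and $\mathbb B_X$ for the unit ball of a subspace $X$. Sums of sets are Minkowski sums, and $h_S(p)=\max_{s\in S}\langle p,s\rangle$. A $\delta$-net of a set is a smallest subset that comes within $\delta$ of each of its points.

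Constants $c,C$ and those in $O(\cdot)$ may depend on the system, sampling time, region and precision. They never depend on $\rho$, the time horizon or the initial point. We write $f\asymp g$ for $cg\le f\le Cg$. We assume $0<\epsilon\le1$ and $0<\rho\le1/2$. Changing norms changes $\epsilon$ and $\rho$ only by constant factors, so we may choose the inner product freely.

## 3 Stabilizable linear control systems and trimming

### 3.1 Time quantization

Consider $\dot x=Ax+Bu$ on $\mathbb R^n$, with measurable inputs taking values in a compact convex set $U\subset\mathbb R^m$. **We always assume** that $(A,B)$ is stabilizable and that $r_U\mathbb B\subset U\subset R_U\mathbb B$ with $r_U>0$. Fix a sampling time $\tau>0$ and a compact region $K\subset R\mathbb B$, where $R\ge1$. Put
$$F=e^{A\tau},\qquad W=\Big\{\int_0^\tau e^{A(\tau-t)}Bu(t)\,dt:\ u(t)\in U\Big\}.$$
The set $W$ is compact and convex, and
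$$h_W(p)=\int_0^\tau h_U(B^\top e^{A^\top t}p)\,dt.\tag{1}$$
A *trajectory* is a finite or infinite sequence with $x_{k+1}=Fx_k+w_k$ and $w_k\in W$. We call the $w_k$ its inputs, and the number of steps its length. Convex combinations of trajectories are trajectories.

The trimmed input set is $U_{-\rho}=\{u:u+\rho\mathbb B\subset U\}$. A trajectory is *$\rho$-trimmed* if it is produced by inputs with values in $U_{-\rho}$. By convexity,
$$(1-\rho/r_U)\,U\subset U_{-\rho}\subset(1+\rho/R_U)^{-1}U,\tag{2}$$
where the first inclusion assumes $\rho\le r_U$.

Write $\mathbb R^n=X\oplus Y$, where $Y$ is the stable subspace of $A$ and $X$ belongs to the eigenvalues with nonnegative real part. Let $\pi,\pi'$ be the projections onto $X,Y$, and let $d=\dim X$. Stabilizability says that $X$ lies in the controllable subspace. Hence $W$ contains a ball of $X$ about $0$.

The system is *hyperbolic* if $A$ has no eigenvalue on the imaginary axis. Choose the inner product and $\mu<1$ so that $X\perp Y$ and $\|F|_Y\|\le\mu$. In the hyperbolic case arrange also that $\|F^{-1}|_X\|\le\mu$. Put $R_0=2\max_{w\in W}|w|/(1-\mu)$. Summing forward in $Y$ and backward in $X$ gives, for any trajectory of a hyperbolic system,
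$$\pi x_j=0\quad\Longrightarrow\quad |x_k|\le|\pi'x_0|+R_0\quad(k\le j).\tag{3}$$

### 3.2 Reserves of input

We split the state into a part of weight $1-\theta$, which does the tracking, and a reserve of weight $\theta$, which absorbs errors. Similar decompositions underlie tube-based and interpolation-based control [13, 14].

**Lemma 1.** *Let $0<\theta\le1$, and let $P$ be convex and symmetric. Suppose that the sets $D,D'$ satisfy*
$$\text{for every }z\in D\text{ there is }v\in W\text{ with }Fz+v+P\subset D'.\tag{4}$$

*(a) If $y\in(1-\theta)a+\theta D$ and $a'\in Fa+W+\theta P$, then some $y'\in Fy+W$ lies in $(1-\theta)a'+\theta D'$.*

*(b) If $a\in(1-\theta)x+\theta D$ and $x'\in Fx+W$, then some $b\in Fa+W$ satisfies $b+\theta P\subset(1-\theta)x'+\theta D'$.*

*Proof.* For (a), write $y=(1-\theta)a+\theta z$ and $a'=Fa+w+\theta e$. Take $v$ from (4) and put
$$y'=Fy+(1-\theta)w+\theta v=(1-\theta)a'+\theta\big(Fz+v-(1-\theta)e\big).$$
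For (b), write $a=(1-\theta)x+\theta z$ and put $b=(1-\theta)x'+\theta(Fz+v)$. ∎

Call a ball $S\subset Y$ about $0$ *absorbing* if $FS+\pi'W+\mathbb B_Y\subset S$. Every large ball is absorbing. Fix an absorbing $S\supset(R+1)\mathbb B_Y$ and $r\in(0,1]$ with $F(r\mathbb B_X)\subset W$. Put
$$D=r\mathbb B_X+S.$$
The input $v=-F\pi z$ shows that (4) holds with $D'=D$ and $P=r\mathbb B$. Since $S$ is absorbing, every trajectory $x^*$ starting in $K$ satisfies
$$\pi x_j^*=0\quad\Longrightarrow\quad x_j^*+r\mathbb B\subset D.\tag{5}$$
Fix $R_1\ge(1+1/R_U)R+R_0$ with $D\subset R_1\mathbb B$. Our upper bounds use trimming only through the next proposition.

**Proposition 2.** *There is an integer $N=O(\log1/\rho)$ with the following property. If a $\rho$-trimmed trajectory $x_0,\dots,x_N$ lies in $K$, then some trajectory $x_0^*=x_0,\dots,x_N^*$ lies in $R_1\mathbb B$ and has $\pi x_N^*=0$.*

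*Proof.* By (2), $\tilde x_k=(1+\rho/R_U)x_k$ is a trajectory in $R_1\mathbb B$. Put
$$\theta_0=\frac{\rho}{R_U+\rho},\qquad\theta_{k+1}=\min\{1,(1+r/R_1)\theta_k\}.$$
We construct $x_k^*\in(1-\theta_k)\tilde x_k+\theta_kD$, starting with $x_0=(1-\theta_0)\tilde x_0$. Lemma 1(b) gives a successor with
$$x_{k+1}^*+\theta_kr\mathbb B\subset(1-\theta_k)\tilde x_{k+1}+\theta_kD.$$
The vector $(\theta_{k+1}-\theta_k)\tilde x_{k+1}$ lies in $\theta_kr\mathbb B$. Hence $x^*_{k+1}\in(1-\theta_{k+1})\tilde x_{k+1}+\theta_kD$, and $\theta_kD\subset\theta_{k+1}D$.

After $O(\log1/\rho)$ steps we have $\theta_k=1$, so $x_k^*\in D$. From then on apply the input $-F\pi x_k^*$. ∎

## 4 Near completeness and its interpretation

A *symbolic model* is a finite directed graph with an output $H(q)\in\mathbb R^n$ at each state $q$. Its paths are called *runs*. A run $(q_k)$ is *within $\epsilon$* of a sequence $(x_k)$ of the same length if $|H(q_k)-x_k|\le\epsilon$ for all $k$. We omit input labels, since approximate simulation in the sense of [17, 1] does not require matched transitions to have the same label.

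**Definition 3.** A point $x$ *$\epsilon$-follows* a state $q$ if every run $(q_k)$ from $q$ is within $\epsilon$ of a trajectory $(y_k)$ from $x$, where $y_k$ depends only on $q_0,\dots,q_k$.

These pairs form the largest $\epsilon$-approximate simulation of the model by the untrimmed system. The definition thus expresses soundness and proximity.

**Definition 4.** A symbolic model is an *$(\epsilon,\rho)$-model* on $K$ if every finite or infinite $\rho$-trimmed trajectory $(x_k)$ in $K$ is within $\epsilon$ of a run $(q_k)$ such that $x_0$ $\epsilon$-follows $q_0$. It is *stepwise* if, for the infinite trajectories, the runs can be chosen with $q_k$ depending only on $x_0,\dots,x_k$. The least number of states of an $(\epsilon,\rho)$-model is $\operatorname{size}(\epsilon,\rho)$.

To interpret this, take any linear-time specification. Suppose a trimmed trajectory from $x$ in $K$ satisfies it with margin $2\epsilon$. Then some run, from a state followed by $x$, satisfies it with margin $\epsilon$. Every such run refines to a correct control law from $x$.

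For a stepwise model, the pairs $(x_k,q_k)$ also form an approximate simulation of the trimmed system by the model, on the points that can remain in $K$ forever. Unlike in [1], this need not be the inverse of the soundness relation.

*Remark.* In [1] the input set is open and inputs are piecewise continuous. Our upper bounds carry over to the interior of $U$ with this convention. Apply them with trimming $c\rho$ on the region $2R\mathbb B$, and multiply all outputs by $\lambda=1-c\rho$. By (2), the $\rho$-trimmed trajectories are still covered when $c$ is small. The controllers now use only $\lambda W$. Piecewise constant inputs in the interior of $U$ produce a dense convex subset of $W$, which therefore contains $\lambda W$.

## 5 State quantization over a finite horizon

A model is *layered* if its states have heights in $\{0,1,2,\dots\}$ and every edge lowers the height by one.

We use two results from tame geometry. Here "definable" means first-order definable in the o-minimal structure $\mathbb R_{\mathrm{an,exp}}$ [7].

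- **(T1)** If $f(p,t)$ is globally subanalytic and integrable in $t$ for every $p$, then $p\mapsto\int f(p,t)\,dt$ is definable [5], [4, Theorem 1.3].
- **(T2)** For a definable $Z\subset\mathbb R^d\times\mathbb R^e$ there is a constant $C$ such that, for any $a_1,\dots,a_s\in\mathbb R^e$, the set $\{i:(p,a_i)\in Z\}$ takes at most $Cs^d$ values as $p$ ranges over $\mathbb R^d$. See [2, Theorem 1.1], where the o-minimal case is credited to Karpinski–Macintyre, Wilkie and Johnson–Laskowski.

If $U$ is semialgebraic, the integrand in (1) is globally subanalytic on $\mathbb R^n\times[0,\tau]$. So $h_W$, and hence $W$, is definable.

**Theorem 5.** *Let $U$ be semialgebraic and $0<\eta\le1$. For $T\ge1$, call an untrimmed trajectory admissible if it has length $T$ and lies in $R_1\mathbb B$. There is a layered model $G_T$ with $O(T^{28n^3})$ states in which every initial point $x$ of an admissible trajectory has a state $q(x)$ of height $T$ such that:*

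1. *$x$ $\eta$-follows $q(x)$;*
2. *every admissible trajectory from $x$ is within $\eta$ of a run from $q(x)$, with $q_k$ depending only on $x_0,\dots,x_k$.*

*Proof.* We build a graph for each $x$ and then show that few different graphs occur. Identify $X$ with $\mathbb R^d$. If $d=0$, all $X$-components below are void. Note that $\|F^{-k}|_X\|\le C(k+1)^{n-1}$.

*Step 1: a central trajectory.* Let $\mathcal E$ be the convex set of pairs $(w,E)$ with $w\in X$, $E$ symmetric positive definite, and $w+E\mathbb B_X\subset\pi W$. A nonsymmetric invertible $E$ describes the same ellipsoid as $(EE^\top)^{1/2}$, whose determinant is $|\det E|$. We may therefore use nonsymmetric matrices as competitors.

Maximize $\sum_{k<T}\log\det E_k$ over $(w_k,E_k)\in\mathcal E$, subject to
$$F^T\pi x+\sum_{k<T}F^{T-1-k}w_k\in2R_1\mathbb B_X.$$
Slightly shrinking the projected inputs of an admissible trajectory shows that this is feasible. A maximizer $(\bar w_k,\bar E_k)$ exists by compactness. Put $\bar x_0=\pi x$ and $\bar x_{k+1}=F\bar x_k+\bar w_k$.

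We claim that the inputs of every admissible trajectory from $x$ satisfy
$$\pi w_k-\bar w_k\in2dT\,\bar E_k\mathbb B_X.\tag{6}$$
The argument is the one behind John's ellipsoid theorem [10]. Fix $k$ and a unit vector $a\in X$. Put $m_i=(\pi w_i+\bar w_i)/2$ and $v_k=(\pi w_k-\bar w_k)/2$, and put $v_i=0$ for $i\ne k$. Since $m_i\pm v_i\in\pi W$, the pairs
$$\big((1-t)\bar w_i+tm_i,\ (1-t)\bar E_i+tv_ia^\top\big)$$
are feasible for small $t\ge0$. The derivative of the objective at $t=0$ is $-dT+a^\top\bar E_k^{-1}v_k$. It cannot be positive, which proves (6).

*Step 2: only $d$ parameters occur.* For $p\in X$, the function $\log\det E+\langle p,w\rangle$ has a unique maximizer $(\mathsf w(p),\mathsf E(p))$ on $\mathcal E$. Indeed, two maximizers have the same $E$ by strict concavity. If their centres were $m\pm v$ with $v\neq0$, then $(m,E+va^\top)$ would be feasible and better for a suitable unit vector $a$. Since $W$ is definable, so are $\mathsf w$ and $\mathsf E$.

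Let $\phi(b)$ be the maximum of $\sum\log\det E_k$ subject to $\sum F^{T-1-k}w_k=b$. This function is concave. It is finite near $\bar b=\sum F^{T-1-k}\bar w_k$, because $\bar w_{T-1}$ is interior to $\pi W$. Let $-p$ be a supergradient at $\bar b$. Then our maximizer also maximizes $\sum(\log\det E_k+\langle p,F^{T-1-k}w_k\rangle)$ with no endpoint constraint. Therefore
$$\bar w_k=\mathsf w(p_k),\qquad\bar E_k=\mathsf E(p_k),\qquad p_k=(F^\top)^{T-1-k}p.\tag{7}$$

*Step 3: a moving reserve.* Define symmetric convex sets by
$$\Gamma_T=\mathbb B_X,\qquad\Gamma_k=F^{-1}(\bar E_k\mathbb B_X+\Gamma_{k+1}).$$
Put $\Lambda=2dT+3R_1$. By (6) and backward induction, admissible trajectories from $x$ satisfy
$$\pi x_k\in\bar x_k+\Lambda\Gamma_k.\tag{8}$$
Fix an absorbing ball $S_1\supset(R_1+1)\mathbb B_Y$, and put
$$D_k=\bar x_k+\tfrac kT\Gamma_k+S_1,\qquad P_k=\tfrac1T\Gamma_k+\mathbb B_Y.$$
For $k<T$ and $z\in D_k$, write $F(\pi z-\bar x_k)=\frac kT(\bar E_kb+g)$ with $|b|\le1$ and $g\in\Gamma_{k+1}$. Choose $v\in W$ with $\pi v=\bar w_k-\frac kT\bar E_kb$. Then $Fz+v+P_{k+1}\subset D_{k+1}$. So Lemma 1 applies to $D_k,D_{k+1},P_{k+1}$.

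*Step 4: the graph of $x$.* Consider the columns of $F^{k-T}|_X$ and of the matrices $F^{k-i-1}\bar E_i$ for $k\le i<T$. There are at most $d(T+1)$ of them. They span $X$ and lie in $\Gamma_k$. Every point of $\Gamma_k$ is a combination of them with coefficients in $[-1,1]$.

Choose $d$ columns with the largest absolute determinant. By Cramer's rule, each column has coordinates in $[-1,1]$ in this basis. So the points of $\Lambda\Gamma_k$ have coordinates bounded by $\Lambda d(T+1)$.

Let $\theta\in(0,1)$, to be fixed shortly. A *name* $\nu$ consists of:

- a time $k\le T$, which gives it height $T-k$;
- the indices of $d$ columns $g_1,\dots,g_d$ for that time;
- coefficients $c_1,\dots,c_d\in\frac{\theta}{dT}\mathbb Z$ of absolute value at most $\Lambda d(T+1)$;
- a point $s$ of a fixed $\theta$-net of $S_1$.

The set of names does not depend on $x$. Define the offset, position and rounding cell of $\nu$ by
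$$o_\nu=\sum_lc_lg_l+s,\qquad a_\nu=\bar x_k+o_\nu,\qquad\Pi_\nu=\frac{\theta}{dT}\sum_l[-g_l,g_l]+\theta\mathbb B_Y.$$
Then $\Pi_\nu\subset\theta P_k$. Rounding coordinates towards zero shows that each $b\in\bar x_k+\Lambda\Gamma_k+S_1$ has a name with $a_\nu-b\in\Pi_\nu$.

Draw an edge from $\nu$ at time $k$ to $\nu'$ at time $k+1$ when $a_{\nu'}\in Fa_\nu+W+\Pi_{\nu'}$. Equivalently,
$$\bar w_k+o_{\nu'}-Fo_\nu\in W+\Pi_{\nu'}.\tag{9}$$
We have
$$\bar x_k=F^{k-T}\bar x_T-\sum_{k\le i<T}F^{k-i-1}\bar w_i.\tag{10}$$
Thus all positions, all the sets $D_k$ and the ball $R_1\mathbb B$ lie in a ball $\Delta\mathbb B$, where $\Delta=O(T^{n+1})$ is independent of $x$ and $\theta$. Fix $\theta=\eta/(4\Delta)$. The number of names is $O(T^{1+4d}\theta^{-n})=O(J)$, where $J=T^{7n^2}$.

Take as root a name at time $0$ with zero coefficients and $|s-\pi'x|\le\theta$. Its position $a_0$ satisfies both $x\in(1-\theta)a_0+\theta D_0$ and $a_0\in(1-\theta)x+\theta D_0$.

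Along any run from the root, with positions $a_k$, Lemma 1(a) produces step by step a trajectory from $x$ with $y_k\in(1-\theta)a_k+\theta D_k$.

Conversely, along an admissible trajectory we maintain $a_k\in(1-\theta)x_k+\theta D_k$. By (8), the point $b$ given by Lemma 1(b) lies in $\bar x_{k+1}+\Lambda\Gamma_{k+1}+S_1$. Take the first name $\nu'$, in a fixed order, with $a_{\nu'}-b\in\Pi_{\nu'}$. It is a successor, and it preserves the invariant.

In both directions the error is at most $2\theta\Delta=\eta/2$. So properties 1 and 2 hold for any outputs within $\eta/2$ of the positions.

*Step 5: counting the graphs.* By (7), every column has the form $M\mathsf E(Lp)e+e'$, where the matrices $M,L$ and vectors $e,e'$ do not depend on $x$. Condition (9) involves only $2d$ columns and one value of $\mathsf w$. All $O(J^2)$ edge conditions are therefore instances of one definable condition on $p$, with a number of real parameters independent of $T$.

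By (10), the positions are determined within $\eta/2$ if the entries of $\bar x_T$, $\bar w_i$ and $\bar E_i$ are known within $c\eta T^{-n-1}$. These entries are bounded. Rounding those of all $\bar w_i$ and $\bar E_i$ amounts to $O(T^{n+2})$ threshold conditions on $p$, which we include in the same definable family. Rounding $\bar x_T$ gives $O(J)$ possibilities.

The *type* of $x$ consists of the truth values of all these conditions and the rounded $\bar x_T$. By (T2) there are $O(J^{2n+1})$ types. Points of the same type have the same edges, and their positions agree within $\eta/2$.

For each type keep the graph of one representative, with its positions as outputs. Let $G_T$ be the disjoint union of these graphs, and let $q(x)$ be the root name of $x$ in the graph of its type. There are $O(J^{2n+2})=O(T^{28n^3})$ states. ∎

## 6 The final symbolic model

We now attach a grid that does not depend on $\rho$. Put
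$$R_2=R_1+1,\qquad\sigma=\frac{\epsilon}{4R_2},\qquad\eta=\frac{\sigma r}{2}.$$
The *core* is an $\eta$-net of $R_2\mathbb B$, with identity output and an edge $a\to a'$ whenever $a'\in Fa+W+\sigma r\mathbb B$.

For a layered model $G$, form $G^*$ as follows. Delete the states with output outside $R_2\mathbb B$, and add the core. Give each state $q$ of height zero the successors of a core point $a(q)$ nearest to $H(q)$.

**Proposition 6.** *Let $x_0\in K$ $\eta$-follow a state $q_0$ of height $j$ in $G$. Let $x_0^*=x_0,\dots,x_j^*$ be a trajectory in $R_1\mathbb B$ with $\pi x_j^*=0$.*

*(a) The point $x_0$ $\epsilon$-follows $q_0$ in $G^*$.*

*(b) Let $(x_k)$ be a trajectory from $x_0$ in $K$ of length at least $j$. Suppose a run $q_0,\dots,q_j$ is within $\eta$ of $(1-\sigma)x_k+\sigma x_k^*$. Then it extends, step by step, to a run of $G^*$ within $\epsilon$ of $(x_k)$.*

*Proof.* (a) Let $(y_k)$ follow the first $j$ steps of a run within $\eta$. Use instead the trajectory $y_k'=(1-\sigma)y_k+\sigma x_k^*$. Its error is at most $\eta+2\sigma R_2\le\epsilon$. Since $|y_j-a(q_j)|\le2\eta=\sigma r$, (5) gives $y_j'\in(1-\sigma)a(q_j)+\sigma D$. Lemma 1(a) preserves this relation along every edge of the core, with error at most $2\sigma R_2$.

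(b) The error up to time $j$ is again at most $\eta+2\sigma R_2$. By (5), $a(q_j)\in(1-\sigma)x_j+\sigma D$. To preserve this relation, take the point $b\in R_2\mathbb B$ given by Lemma 1(b) and move to a nearest core point. The error stays at most $2\sigma R_2$. ∎

**Theorem 7.** *Let $(A,B)$ be stabilizable, and let $U$ be a compact convex semialgebraic neighbourhood of $0$. For every sampling time, compact region $K$ and precision $\epsilon$, there are stepwise $(\epsilon,\rho)$-models on $K$ with*
$$O\big((\log1/\rho)^{29n^3}\big)$$
*states.*

*Proof.* Take $N$ from Proposition 2. Let $G_0$ be an $\eta$-net of $K$ with no edges. The model is the disjoint union of $G_0,\dots,G_{N-1}$ and $G_N^*$. It has $O(N^{28n^3+1})$ states.

A trimmed trajectory in $K$ of length $T<N$ is handled by $G_T$. For one of length at least $N$, Proposition 2 provides $x^*$, which we choose to depend only on $x_0$. The trajectory $(1-\sigma)x_k+\sigma x_k^*$, $k\le N$, is admissible. Theorem 5 tracks it step by step from $q(x_0)$, and Proposition 6 completes the proof. ∎

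## 7 The least number of states

In this section the system is hyperbolic and unstable, so $X\ne0$. The set $U$ need not be semialgebraic.

**Definition 8.** The system is *normal* if, for each nonzero $p\in X$, the function $\langle p,\cdot\rangle$ has a unique maximizer $\mathsf m(p)$ on $W$. For each positive real part $\alpha$ of an eigenvalue of $A$, let $d_\alpha$ be the size of the largest complex Jordan block with that real part. Put
$$\kappa=\sum_\alpha d_\alpha.$$

This is the normality condition of time-optimal control [9], imposed on the unstable modes only. It holds if $U$ is strictly convex, and in particular if $m=1$. Indeed, $B^\top e^{A^\top t}p$ is analytic and not identically zero, so it determines the maximizing input almost everywhere. For the same reason it holds if $U$ is a polytope and $(A,Be)$ is stabilizable for each edge direction $e$.

For a normal system, $\mathsf m$ is continuous and invariant under positive scaling, and $\mathsf m(p)\ne\mathsf m(-p)$.

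Put $\Phi=F^\top|_X$, so that $|\Phi^kp|\ge\mu^{-k}|p|$. For $p\in X$ and any trajectory $x_0,\dots,x_T$,
$$\sum_{k<T}\Big(h_W(\Phi^kp)-\langle\Phi^kp,w_{T-1-k}\rangle\Big)=\max_y\langle p,y_T\rangle-\langle p,x_T\rangle,\tag{11}$$
where $y$ ranges over trajectories from $x_0$. Every summand is nonnegative.

**Lemma 9.** *Let the system be normal. For all $C_0,\delta>0$ there is an integer $L$ such that, whenever $|p|=1$ and (11) is at most $C_0$,*
$$|w_{T-1-k}-\mathsf m(\Phi^kp)|\le\delta\qquad(L\le k<T).$$

*Proof.* By compactness and uniqueness of maximizers, there is $\beta>0$ such that $h_W(e)-\langle e,w\rangle\le\beta$ implies $|w-\mathsf m(e)|\le\delta$ for all unit $e\in X$ and $w\in W$. Choose $L$ with $C_0\mu^L\le\beta$. ∎

The next lemma counts the extremal input sequences. It is proved in the Appendix.

**Lemma 10.** *Let the system be normal.*

*(a) For each $\delta>0$, the sequences $(\mathsf m(\Phi^kp))_{0\le k\le N}$, $p\neq0$, have a $\delta$-net in the supremum norm with $O(N^{\kappa-1})$ elements.*

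*(b) There is $\delta_0>0$ such that, for large $N$, one can find at least $cN^{\kappa-1}$ unit vectors in $X$, any two of which satisfy $|\mathsf m(\Phi^kp)-\mathsf m(\Phi^kp')|\ge\delta_0$ for some $k$ with $N/\kappa\le k<N$.*

**Theorem 11.** *Let the system be stabilizable, hyperbolic and unstable, and let $U$ be a compact convex neighbourhood of $0$.*

1. *If the system is normal, then $\operatorname{size}(\epsilon,\rho)=O((\log1/\rho)^\kappa)$ for every $K$ and $\epsilon$.*
2. *There is $\epsilon_0>0$ such that the following holds for $K\supset R_0\mathbb B$, $\epsilon\le\epsilon_0$ and small $\rho$. We have $\operatorname{size}(\epsilon,\rho)\ge c\log1/\rho$, and if the system is normal then $\operatorname{size}(\epsilon,\rho)\ge c(\log1/\rho)^\kappa$.*

*Proof.* 1. Take $N$ from Proposition 2 and $\sigma,\eta$ from Section 6. Put $\delta=(1-\mu)\eta/6$, and take $L$ from Lemma 9 with $C_0=R_1$.

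A *code* consists of a sequence $(\omega_k)$ from the net in Lemma 10(a), points $\hat w_1,\dots,\hat w_{L+1}$ of a $\delta$-net of $W$, and a point $\xi_0$ of a $\delta$-net of $R_1\mathbb B_X$. There are $O(N^{\kappa-1})$ codes. For each code put
$$\hat w_h=\omega_{h-2}\quad(L+2\le h\le N),\qquad\xi_h=F^{-1}(\xi_{h-1}-\pi\hat w_h)\quad(1\le h\le N).$$
The layered model $G$ has states $(\text{code},h,s)$, where $0\le h\le N$ and $s$ lies in a $\delta$-net of $R_2\mathbb B_Y$. The output is $\xi_h+s$. For $h\ge1$, the only successor is $(\text{code},h-1,s')$, where $s'$ is a net point nearest to $Fs+\pi'\hat w_h$. The disjoint union of $G$ and $G^*$ has $O(N^\kappa)$ states. We show that it is an $(\epsilon,\rho)$-model.

Let $(x_k)$ be a trimmed trajectory in $K$ of length $T\le\infty$. Let $j_0\le\infty$ be the least time in which $x_0$ can be steered to $Y$, and put $j=\min(T,j_0)$. Proposition 2 gives $j\le N$.

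If $j=T$, put $x'=x$. Otherwise take a trajectory $x^*$ from $x_0$ with $\pi x_j^*=0$. It lies in $R_1\mathbb B$ by (3), and we put $x'_k=(1-\sigma)x_k+\sigma x_k^*$ for $k\le j$. In both cases $x'$ lies in $R_1\mathbb B$. Denote its inputs by $w'_k$.

If $j\ge1$, the convex set of reachable values of $\pi y_{j-1}$ misses $0$. So some unit $p\in X$ has $\max_y\langle p,y_{j-1}\rangle\le0$, and Lemma 9 applies to $x'_0,\dots,x'_{j-1}$. Hence, also when $j=0$, there is a code with
$$|\xi_0-\pi x'_j|\le\delta,\qquad|\hat w_h-w'_{j-h}|\le2\delta\quad(1\le h\le j).$$
Start at height $j$ with $|s-\pi'x_0|\le\delta$. Errors in $X$ contract backward in time, and errors in $Y$ contract forward. Each is therefore at most $3\delta/(1-\mu)$. So the unique maximal run of $G$ is within $\eta$ of $x'$, and $x_0$ $\eta$-follows its first state. This settles the case $j=T$. Proposition 6 settles the other case.

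2. First let the system be normal. Choose $r'>0$ with $r'\mathbb B_X\subset W$, and put $C_0=R_0+3$. Take $L$ from Lemma 9 for $\delta=\delta_0/4$, large enough that $C_0\mu^L\le r'/2$. Choose $\epsilon_0\le1$ so that
$$\epsilon':=2\epsilon_0(1+\|F\|)<\min(r'/2,\delta_0/4).$$
Put $\lambda=1-\rho/r_U$ and $N=\lfloor c\log1/\rho\rfloor$. If $c$ and $\rho$ are small, then $(1-\lambda)\sum_{k<2N}h_W(\Phi^kp)\le1$ for all unit $p\in X$.

Let $p$ range over the vectors in Lemma 10(b), and $T$ over the multiples of $L+1$ in $[N,2N]$. There are at least $cN^\kappa$ pairs. Define an infinite trajectory $x^{T,p}$ by
$$\pi'x_0=0,\qquad\pi x_T=0,\qquad w_{T-1-k}=\lambda\mathsf m(\Phi^kp)\quad(0\le k<T),$$
with zero inputs from time $T$ on. It is trimmed by (2) and lies in $K$ by (3). By (11), every trajectory $y$ with the same initial point has $\langle p,y_T\rangle\le1$.

Suppose that the runs assigned to $x^{T,p}$ and $x^{T',p'}$ begin at the same state, where $T'\le T$. By Definition 4, some trajectory $y$ from $x_0^{T,p}$ stays within $2\epsilon$ of $x^{T',p'}$. Its inputs $v_k$ are within $\epsilon'$ of those of $x^{T',p'}$. Moreover, (11) for $y$, $p$ and $T$ is at most $C_0$.

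The summand with $k=L$ gives $|v_{T-1-L}|\ge r'-C_0\mu^L>\epsilon'$. So the input of $x^{T',p'}$ at time $T-1-L$ is nonzero, which forces $T'=T$. For small $\rho$, Lemma 9 now gives
$$|\mathsf m(\Phi^kp)-\mathsf m(\Phi^kp')|\le\delta_0/4+\epsilon'+O(\rho)<\delta_0\qquad(L\le k<T).$$
Since $N/\kappa\ge L$ for small $\rho$, this forces $p=p'$. Different pairs therefore use different states.

Without normality, fix one unit $p$ and use any maximizers in place of $\mathsf m$. The argument that $T'=T$ is unchanged, and it gives $cN$ states. ∎

In particular, under the hypotheses of part 2 no finite model is sound and fully complete. For hyperbolic systems, this confirms the obstacle that motivated [1].

## 8 Examples

The example in [1] has
$$A=\begin{pmatrix}0&1\\-1&2\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\end{pmatrix}.$$
It has one input and one Jordan block of size two at the eigenvalue $1$. So $\kappa=2$. On a large region at small precision, the least size is $\Theta(\log^2(1/\rho))$, whereas the grid takes on the order of $\rho^{-2}$ states. For a controllable single-input unstable focus in the plane, $\kappa=1$.

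The saving can be lost if one relation has to certify both directions.

**Proposition 12.** *Consider $\dot x=x+u$ with $|u|\le1$, $\tau=\ln(3/2)$ and $\epsilon\le1/6$. Put $\lambda=1-\rho$ and $I=[-\lambda,\lambda]$. Suppose one relation relates every point of $I$ to a state of a model. Suppose also that it is an $\epsilon$-approximate simulation of the trimmed system on $I$ by the model, and that its inverse is one of the model by the untrimmed system. Then the model has at least $1/\rho$ states.*

*Proof.* Here $F=3/2$ and $W=[-1/2,1/2]$. Suppose $x<x'$ are related to one state, $[x,x']$ meets $I$, and $g=x'-x>\rho$. Since $g\le2\epsilon\le2\lambda/3$, either $x'\in[-\lambda,\lambda/3]$ or $x\in[-\lambda/3,\lambda]$. By symmetry assume the former.

The transition $x'\to\frac32x'+\frac\lambda2$ stays in $I$, so the model matches it. The point $x$ must match the resulting edge, and it reaches at most $\frac32x+\frac12$. We obtain a pair of the same kind whose gap $g^+$ satisfies $g^+-\rho\ge\frac32(g-\rho)$. Iterating contradicts $g\le2\epsilon$.

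Thus the points of $I$ related to any one state form a set of diameter at most $\rho$. Since $I$ has length at least $1$, the claim follows. ∎

Convexity of $U$ alone does not suffice in Theorem 7.

**Proposition 13.** *Let $A=\operatorname{diag}(1,2,2,-1)$, let $B$ be the identity, and let $\tau=1$. There is a compact convex $U\supset\mathbb B$ such that $\operatorname{size}(\epsilon,\rho)\ge\rho^{-c}$ for $K\supset R_0\mathbb B$, $\epsilon\le1/20$ and small $\rho$.*

*Proof.* For integers $i\ge1$, put
$$p_i(t)=\big(e^{-t},\,e^{-2t}\cos\tfrac1i,\,e^{-2t}\sin\tfrac1i\big),\qquad e_i(t)=p_i(t)/|p_i(t)|.$$
For $k\ge0$, call $[2k,2k+1]$ *marked* for $i$ if the binary digit of $i$ with weight $2^k$ is $1$. Let $Z$ be the closure of the set of all $e_i(t)$ with $t$ in an interval marked for $i$. Write inputs as $(u,v)\in\mathbb R^3\times\mathbb R$, and put
$$U=\operatorname{conv}\big(\mathbb B\cup(Z\times\{1\})\big).$$

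Let $T=\lceil\ln1/\rho\rceil$ and $N=\lfloor T/11\rfloor$. Suppose $i<2^N$, and let $t$ lie in an interval with $k<N$ that is unmarked for $i$. In the bi-Lipschitz chart $(u_2/u_1,u_3/u_1)$, the point $e_i(t)$ has polar coordinates $(e^{-t},1/i)$. So its distance from $Z$ is at least $ce^{-2N}4^{-N}\ge ce^{-4N}$. It follows that
$$v\le\tfrac14+Ce^{8N}\big(1-\langle e_i(t),u\rangle\big)\qquad\text{on }U.\tag{12}$$
To check this, put $s=1-\langle e_i(t),u\rangle$. On $\mathbb B$ we have $v\le\sqrt{2s}\le\frac14+2s$. On $Z\times\{1\}$ we have $s=|e_i(t)-u|^2/2$. The inequality is affine, so it passes to the convex hull.

Let $x^i$ have input $(1-\rho)(e_i(t),1)$ on marked intervals, $(1-\rho)(e_i(t),0)$ elsewhere in $[0,T]$, and zero afterwards. Fix it by $\pi'x_0^i=0$ and $\pi x_T^i=0$. It is trimmed and lies in $K$. For any solution $y$ from $x_0^i$ with $|y(T)|\le R_0+1$, differentiating $\langle p_i,\pi y\rangle$ gives
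$$\int_0^T|p_i|\big(1-\langle e_i,u\rangle\big)\,dt=\rho\int_0^T|p_i|\,dt-\langle p_i(T),\pi y(T)\rangle=O(\rho).$$
The integrand on the left is nonnegative, and $|p_i|\ge e^{-2N}$ on $[0,2N]$. By (12), the last component of the sampled input of $y$, on an unmarked interval with $k<N$, is at most $\frac14+O(e^{10N}\rho)=\frac14+o(1)$.

On an interval marked for $i'$, the same component for $x^{i'}$ is $(1-\rho)(1-e^{-1})>0.6$. So if some interval is marked for $i'<2^N$ and not for $i$, no trajectory from $x_0^i$ stays within $2\epsilon$ of $x^{i'}$. For distinct indices this happens in at least one order. Hence the runs of the $2^N-1$ trajectories $x^i$ start at different states. ∎

## 9 Conclusion

For stabilizable linear systems with convex semialgebraic input bounds, near-completeness at fixed precision on a compact region costs only polylogarithmically many states. For unstable hyperbolic normal systems, on large regions and at small precision, the exact exponent is determined by the Jordan form. For stepwise models of such systems with semialgebraic input sets, we have shown only that the exponent lies between $\kappa$ and $29n^3$. Determining it, and finding a substitute for convexity in nonlinear systems, remain open.

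## Appendix: Proof of Lemma 10

The lemma is a count of polynomial-entropy type. Counting orbits by their transition times is a familiar device in that subject [8], and projective transformations of the plane are treated in [3].

Use the real Jordan decomposition of $\tau A^\top|_X$, and absorb $\tau$ into the real parts $\alpha$. Then $X=\bigoplus_\alpha X_\alpha$, and for $p=\sum p_\alpha$,
$$\Phi^kp=e^{k\mathsf R}\gamma_p(k),\qquad\gamma_p(t)=\sum_\alpha e^{\alpha t}P_\alpha(t),\qquad P_\alpha(t)=e^{t\mathsf N}p_\alpha.$$
Here $\mathsf N$ is nilpotent of index $d_\alpha$ on $X_\alpha$, and $\mathsf R$ is semisimple with imaginary spectrum. To measure lengths in this proof, use a Euclidean norm for which the $X_\alpha$ are orthogonal and $e^{t\mathsf R}$ is an isometry. Let $\ell$ be the number of distinct $\alpha$.

**Part (a).** We first find $O(N^{\kappa-1})$ positive functions $\psi$ on $[0,N]$ such that each $p\ne0$, after positive rescaling, has $|\gamma_p|\asymp\psi$ for one of them.

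If $p_\alpha\ne0$, then $Q(t)=|P_\alpha(t)|^2$ is a positive polynomial of degree at most $2(d_\alpha-1)$. So $|P_\alpha(t)|$ is a constant times a product of at most $d_\alpha-1$ factors $|t-\zeta|$, where the $\zeta$ are roots of $Q$.

Choose $c_0>0$ such that $\|e^{s\mathsf N}-I\|\le1/3$ for complex $|s|\le c_0$. For such $s$ and real $t$, the identity $P_\alpha(t+s)=e^{s\mathsf N}P_\alpha(t)$ gives $|Q(t+s)-Q(t)|\le\frac79Q(t)$. Hence every root has $|\operatorname{Im}\zeta|\ge c_0$.

Let $a$ be the point of $[0,N]$ nearest to $\zeta$, and put $b=|\zeta-a|\ge c_0$. Then $|t-\zeta|\asymp b+|t-a|$ on $[0,N]$. If $b\ge N$, this is comparable to a constant function. Otherwise, at the cost of a bounded factor, replace $b$ by a power of two in $[1,2N]$, and $a$ by a multiple of that power in $[0,N]$. The number of choices is $\sum_b(N/b+1)=O(N)$.

Thus $|P_\alpha|\asymp c_\alpha\psi_\alpha$, where $c_\alpha\ge0$ and $\psi_\alpha$ comes from a list of $O(N^{d_\alpha-1})$ functions with values in $[1,(3N)^n]$. Rescale $p$ so that $\max c_\alpha=1$. Then
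$$|\gamma_p(t)|\asymp\sum_\alpha c_\alpha e^{\alpha t}\psi_\alpha(t),$$
and the sum is at least $1$. For a large constant $C_1$, raising all coefficients to at least $e^{-C_1N}$ changes the sum by a bounded factor. So does rounding them to integer powers of $e$. Since one coefficient equals $1$, this leaves $O(N^{\ell-1})$ choices. The total exponent is
$$\ell-1+\sum_\alpha(d_\alpha-1)=\kappa-1,$$
as required.

Now fix $\psi$ and $\delta'>0$. The expression $\sup_{[0,N]}|\gamma_p|/\psi$ is a norm on $X$, and the vectors with $|\gamma_p|\asymp\psi$ lie in a ball of bounded radius for it. By volume comparison they split into a bounded number of classes, within each of which $|\gamma_p-\gamma_{p'}|\le\delta'|\gamma_p|$ on $[0,N]$. Within a class, the directions of $\Phi^kp$ and $\Phi^kp'$ differ by at most $2\delta'$. Uniform continuity of $\mathsf m$ on the sphere proves (a).

**Part (b).** We may assume $\kappa\ge2$. In each $X_\alpha$ choose a chain $f_{\alpha,0},\dots,f_{\alpha,d_\alpha-1}$ with $|f_{\alpha,0}|=1$, $\mathsf Nf_{\alpha,0}=0$ and $\mathsf Nf_{\alpha,i}=f_{\alpha,i-1}$.

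Form a list $e_1,\dots,e_\kappa$ with one group for each $\alpha$, in increasing order of $\alpha$. The group consists of $d_\alpha$ copies of $f_{\alpha,0}$ with alternating signs. Since $\mathsf m(e)\ne\mathsf m(-e)$, the first sign of each group can be chosen so that
$$3\delta_0:=\min_j|\mathsf m(e_j)-\mathsf m(e_{j+1})|>0.$$

Put $M=N/(2\kappa)$, $t_0=0$ and $t_\kappa=N$. Choose any $t_j\in[2jM,(2j+1)M]$ for $1\le j<\kappa$. Call $t_j$ *inner* if $e_j$ and $e_{j+1}$ belong to the same group, and a *crossing* otherwise. We construct $p$ whose direction changes from $e_j$ to $e_{j+1}$ near time $t_j$.

Let $Q_\alpha(t)=b_\alpha\prod(t-t_j)/M^{d_\alpha-1}$, where the product runs over the $d_\alpha-1$ inner times of group $\alpha$. The function
$$P_\alpha(t)=\sum_iQ_\alpha^{(i)}(t)f_{\alpha,i}$$
satisfies $P_\alpha'=\mathsf NP_\alpha$. Put $p=\sum P_\alpha(0)$. Choose the sign of $b_\alpha$ so that $Q_\alpha f_{\alpha,0}$ is a positive multiple of $e_j$ on $(t_{j-1},t_j)$, for each $j$ in group $\alpha$. Choose the magnitudes so that the functions $|b_\alpha|e^{\alpha t}$ of consecutive groups agree at their crossing.

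On $[0,N]$ we have $cM^{-n}\le|P_\alpha|/|b_\alpha|\le C$. The lower bound comes from the highest derivative of $Q_\alpha$. It improves to a positive constant at distance at least $M/2$ from the inner times.

Let $L\ge1$ and $t\in[t_{j-1}+L,t_j-L]$, with $j$ in group $\alpha$. Then $|Q_\alpha^{(i)}(t)/Q_\alpha(t)|\le C/L$ for $i\ge1$. If there are other groups, let $s\ge L$ be the distance from $t$ to the nearest crossing, and let $g$ be the least gap between real parts. For $\beta\ne\alpha$ we have $|b_\beta|e^{\beta t}\le e^{-gs}|b_\alpha|e^{\alpha t}$. When $s\le M/2$, the point $t$ is at least $M/2$ from all inner times. Treating this case and $s>M/2$ separately gives
$$\frac{e^{\beta t}|P_\beta(t)|}{e^{\alpha t}|P_\alpha(t)|}\le Ce^{-gL}+CM^ne^{-gM/2}.$$
So the direction of $\gamma_p(t)$ is as close to $e_j$ as we wish, once $L$ and $N$ are large.

The powers of $e^{\mathsf R}$ lie in a compact group, so they return to any neighbourhood of the identity with bounded gaps. Fix a small neighbourhood and then a large $L$. Every interval of length $L$ contains a return time. For large $N$, every return time $k\in[t_{j-1}+L,t_j-L]$ satisfies
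$$|\mathsf m(\Phi^kp)-\mathsf m(e_j)|\le\delta_0.$$

Finally, restrict $t_1,\dots,t_{\kappa-1}$ to multiples of $3L$. There are at least $cN^{\kappa-1}$ choices. If two choices have $t_j<t_j'$, take a return time $k\in[t_j+L,t_j'-L]$. At this time one sequence is within $\delta_0$ of $\mathsf m(e_{j+1})$, and the other is within $\delta_0$ of $\mathsf m(e_j)$. They therefore differ by at least $\delta_0$, and $N/\kappa\le k<N$. Normalizing the vectors $p$ finishes the proof. ∎
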